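# Dimension-Free Spectral Bounds on the Complexity of Gaussian Kernel Models

Claude

*Autonomous unpublished manuscript*

The number of Gaussian units needed to approximate an individual regularized solution $f$ is studied. The units have a common width, arbitrary real weights, and centers anywhere in $\mathbb R^d$, and errors are measured in the kernel norm. The squared error of every $n$-unit model is at least the sum $\tau_n$ of all but the $n$ largest squared eigenvalues of a Hankel operator associated with $f$. We prove a converse with constants independent of $d$: squared error $2\tau_n+\varepsilon\|f\|_K^2$ is achievable with $(n/\varepsilon)^{O(\ln(n/\varepsilon))}(1+\ln v)$ units, where $v$ bounds the ratio of the variation norm of $f$ to its kernel norm. The factor 2 is best possible. For solutions defined by finite samples, a randomized algorithm with the same bound on the number of units matches the best $n$-unit squared error up to $\varepsilon\|f\|_K^2$. In a real-number model of computation, its cost is polynomial in this bound, the sample size, and $d$. Upper and lower bounds for the regularized expected error follow.

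*Key words:* Gaussian kernel; model complexity; Hankel operators; variation norm; inverse theorems; curse of dimensionality
*MSC subject classification:* Primary: 41A46, 68Q32; secondary: 41A63, 47B35, 30H20

## 1. Introduction

The minimum point of a regularized empirical error has one kernel unit for each data point. How far this number can be reduced is an old question (Burges [8]). Kůrková and Sanguineti [16] addressed it by approximating the minimum point in the kernel norm, using the Maurey–Jones–Barron theorem (Barron [5]). They pointed out two limitations. The estimate is the same for all functions with the same variation norm, so it may be far from the truth for a given regression function. Moreover, it does not construct the model.

Later work gives bounds in terms of the effective dimension (Rudi et al. [17], Epperly [12]) and rates for greedy algorithms over smoothness classes (Santin et al. [18]). These do not identify the best $n$-unit error of a given function. General algorithms that compete with the best $n$-term solution depend on restricted condition numbers (see Axiotis and Sviridenko [3]), which are unbounded for Gaussians with free centers. For tensors there are such algorithms without conditioning assumptions (Song et al. [19]), but their bounds grow exponentially with the order, and the Gaussian kernel involves all orders.

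For rational approximation in one variable, best errors are described by the singular values of a Hankel operator (Adamjan et al. [1]). Janson et al. [15] developed the theory of Hankel forms on the Fock space, which is the complex version of the Gaussian kernel space. In quantum optics, the same rank measures the entanglement created by a beam splitter (Vogel and Sperling [21]). Lower bounds follow at once from this correspondence. Upper bounds, however, suffer from the curse of dimensionality: recovering an expansion from a Hankel operator by the reproducing formula costs a factor $2^d$ in the sum of the coefficients.

In this paper, we remove the dependence on $d$. Let $f$ have kernel norm 1 and variation at most $v$. Let $e_n$ be its best $n$-unit error in the kernel norm, with centers in $\mathbb R^d$, and let $\tau_n$ be the tail of its Hankel spectrum. We prove, with an absolute constant $C$, that

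$$\tau_n\le e_n^2,\qquad e_N^2\le 2\tau_n+\varepsilon\quad\text{for some } N\le (n/\varepsilon)^{C\ln(n/\varepsilon)}(1+\ln v).$$

For a sample of size $m$, $\tau_n$ is computed from the eigenvalues of one $m\times m$ matrix. The variation enters through $\ln v$, whereas the Maurey–Jones–Barron theorem requires $v^2/\varepsilon$ units. We also obtain a quasi-polynomial converse to that theorem, with variation taken over modulated Gaussians, and an algorithm that competes with the best $n$-unit model.

The main step is an inverse theorem for products of entire functions (Proposition 3.1). It says that if a product is not small, then each factor correlates with a modulated Gaussian multiplied by a polynomial of logarithmic degree. The underlying product inequality is a case of complex hypercontractivity (Carlen [9]). Our proof adapts the heat-flow method (see Bennett et al. [7]), and we use it through a decomposition into structured and pseudorandom parts (see Gowers [14]). Decompositions of probability measures by Eldan [11] and Austin [2] are classical analogues. Our algorithm borrows its first step from stochastic localization, and a related search problem for product states is treated by Bakshi et al. [4].

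The paper is organized as follows. Section 2 introduces the Hankel operator and derives the lower bound. Section 3 proves the upper bounds and applies them to the expected error. Section 4 gives the algorithm for the empirical error, and §5 discusses the results. The appendices contain standard facts on the Fock space and three deferred proofs.

## 2. The regularized solution and its Hankel operator

Let $K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$; other widths reduce to this one by scaling. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, $K_x=K(x,\cdot)$, and $G_K=\{K_x\mid x\in\mathbb R^d\}$. We write $\operatorname{span}_nG_K$ for the set of real linear combinations of at most $n$ elements of $G_K$, and

$$e_n(f)=\inf\{\|f-g\|_K\mid g\in\operatorname{span}_nG_K\}.$$

For a bounded set $G\subset\mathcal H_K$, the *variation* $\|\cdot\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$.

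Let $X\subset\mathbb R^d$ be compact, $Y\subset[-s_Y,s_Y]$, and $\rho$ a probability measure on $X\times Y$ with marginal $\rho_X$ and regression function $f_\rho$. For $\gamma>0$, the *regularized expected error* is

$$\mathcal E_{\rho,\gamma,K}(f)=\int(f(x)-y)^2\,d\rho+\gamma\|f\|_K^2 .$$

Expanding this quadratic functional about its minimum point $f_\gamma$ gives

$$f_\gamma=\frac1\gamma\int(f_\rho-f_\gamma)(x)\,K_x\,d\rho_X,\tag{1}$$

$$\mathcal E_{\rho,\gamma,K}(f)-\mathcal E_{\rho,\gamma,K}(f_\gamma)=\|f-f_\gamma\|^2_{\mathcal L^2_{\rho_X}}+\gamma\|f-f_\gamma\|_K^2.\tag{2}$$

Comparison with $f=0$ shows that $\|f_\rho-f_\gamma\|_{\mathcal L^2_{\rho_X}}\le s_Y$. Hence $\|f_\gamma\|_{G_K}\le s_Y/\gamma$.

The function $\sqrt K$ is also a Gaussian kernel. Put $\kappa_x=\sqrt K(x,\cdot)$. Since $\langle\kappa_x\otimes\kappa_x,\kappa_{x'}\otimes\kappa_{x'}\rangle=K(x,x')$, the map $K_x\mapsto\kappa_x\otimes\kappa_x$ extends to a linear isometry $f\mapsto\Gamma_f$ from $\mathcal H_K$ into the self-adjoint Hilbert–Schmidt operators on $\mathcal H_{\sqrt K}$. We call $\Gamma_f$ the *Hankel operator* of $f$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the moduli of its eigenvalues, and

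$$\tau_n(f)=\sum_{i>n}\sigma_i^2 .$$

By (1), $\Gamma_{f_\gamma}$ is the integral operator with kernel $\sqrt K$ and the residual as a weight:

$$\Gamma_{f_\gamma}g=\frac1\gamma\int\kappa_x\,g(x)\,(f_\rho-f_\gamma)(x)\,d\rho_X .$$

**Proposition 2.1.** *Let $d,n$ be positive integers and $f\in\mathcal H_K$. Then $\tau_n(f)\le e_n(f)^2$.*

**Proof.** If $g\in\operatorname{span}_nG_K$, then $\Gamma_g$ has rank at most $n$. By the Schmidt–Eckart–Young theorem, $\tau_n(f)$ is the squared Hilbert–Schmidt distance from $\Gamma_f$ to such operators. □

For the converse we pass to complex variables. Let $d\mu=\pi^{-d}e^{-|z|^2}dz$ on $\mathbb C^d$. The *Fock space* $\mathcal F$ consists of the entire functions in $\mathcal L^2(\mu)$. Its norm is written without a subscript, and the facts that we use are listed in Appendix A. The formula $f(x)=F(x)e^{-|x|^2/2}$ identifies $\mathcal F$ isometrically with the complexification of $\mathcal H_K$. For $a\in\mathbb C^d$, let

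$$k_a(z)=e^{z\cdot\bar a-|a|^2/2},\qquad \mathcal P(a,D)=\{p\,k_a\mid p\text{ a polynomial of degree at most }D\},$$

and let $P_{a,D}$ be the orthogonal projection onto $\mathcal P(a,D)$. For real $x$, $k_x$ corresponds to $K_x$. The real parts of the functions corresponding to $e^{i\varphi}k_a$ form the set of *modulated Gaussians*

$$M=\{x\mapsto e^{-|\omega|^2/2}\cos(\omega\cdot x+\varphi)\,K(x_0,x)\mid x_0,\omega\in\mathbb R^d,\ \varphi\in\mathbb R\}.$$

Their kernel norms are at most 1.

Define the isometry $U:\mathcal F\to\mathcal F\otimes\mathcal F$ by $UF(z,w)=F((z+w)/\sqrt2)$. Since $Uk_a=k_{a/\sqrt2}\otimes k_{a/\sqrt2}$, the numbers $\sigma_i$ are the Schmidt coefficients of $UF$. This defines $\tau_n(F)$ for every $F\in\mathcal F$. The same identity gives $U^*Z(z)=Z(z/\sqrt2,z/\sqrt2)$. We write

$$(u\diamond v)(z)=U^*(u\otimes v)(z)=u(z/\sqrt2)\,v(z/\sqrt2),\qquad\text{so that}\quad\|u\diamond v\|\le\|u\|\|v\|.$$

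The letters $C,C'$ denote absolute constants, which may change from line to line. For $n\ge1$ and $0<\varepsilon\le1/2$, put

$$\ell=\ln(n/\varepsilon),\qquad b=\Big(2+\frac{\min\{d,\,n/\varepsilon\}}{\ell}\Big)^{\ell}.\tag{3}$$

Then $b\le(n/\varepsilon)^{3\ell}$ in every dimension, and $b$ is polynomial in $n/\varepsilon$ when $d=O(\ell)$. We shall use the following implication:

$$D\le C\ell,\quad r\le\min\{d,(n/\varepsilon)^C\}\quad\Longrightarrow\quad(n/\varepsilon)^C\big(e(1+r/D)\big)^D\le b^{C'}.\tag{4}$$

It holds because $(e(1+r/D))^D$ increases with $D$, $b\ge2^\ell$, and $b\ge(n/\varepsilon)^{\ell/2}$ when $d>n/\varepsilon$.

## 3. Rates of approximate minimization of the regularized expected error

We first show that a product has nearly low degree as soon as one factor has low degree.

**Lemma 3.1.** *Let $D$ be a positive integer, $u\in\mathcal P(a,D)$, and $v\in\mathcal F$. Then*

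$$\|(I-P_{\sqrt2a,4D})(u\diamond v)\|\le e^{-D/4}\|u\|\|v\|.$$

**Proof.** The shifts in (A3) satisfy $(W_au)\diamond(W_av)=W_{\sqrt2a}(u\diamond v)$, so we may assume that $a=0$. If $F$ is homogeneous of degree $j$, then $\|F((tz+w)/\sqrt2)\|^2=((t^2+1)/2)^j\|F\|^2$ for real $t$. Thus the part of $UF$ of degree $i$ in $z$ has squared norm $2^{-j}\binom ji\|F\|^2$.

For $j\ge4D$, Hoeffding's inequality gives $2^{-j}\sum_{i\le D}\binom ji\le e^{-D/2}$. Different total degrees are orthogonal, so $\|(P_{0,D}\otimes I)UF\|\le e^{-D/4}\|F\|$ whenever $F\perp\mathcal P(0,4D)$. Now use $\langle u\diamond v,F\rangle=\langle u\otimes v,UF\rangle$. □

The next proposition is the inverse theorem for products.

**Proposition 3.1.** *Let $d$ be a positive integer, $0<\delta\le1/2$, and $D=\lceil16\log_2(1/\delta)\rceil$. Let $g,g'\in\mathcal F$ have norms at most 1, and suppose that $\|P_{a,4D}\,g\|\le\delta$ for every $a\in\mathbb C^d$. Then $\|g\diamond g'\|\le2\sqrt\delta$.*

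**Proof.** For $s\in[1/2,1]$, put $\theta=(2s)^{-1/2}$ and define

$$T_sF(w)=\int F\big(\theta z+\sqrt{1-\theta^2}\,w\big)\overline{g(z)}\,d\mu(z),\qquad\Lambda(s)=\sup_{\|u\|=\|v\|=1}\|T_s(u\diamond v)\|^2 .$$

Then $\|T_s\|\le1$, so $\Lambda\le1$. Moreover,

$$\|g\diamond g'\|^2=\langle U(g\diamond g'),g\otimes g'\rangle=\langle T_1(g\diamond g'),g'\rangle\le\sqrt{\Lambda(1)}.$$

We suppose that $\sqrt{\Lambda(1)}>4\delta$ and derive a contradiction.

If $F\in\mathcal P(a,4D)$, then $F(\theta z+\sqrt{1-\theta^2}w)$ lies in $\mathcal P(\theta a,4D)\otimes\mathcal F$, and so $\|T_sF\|\le\delta\|F\|$. By Lemma 3.1 and $e^{-D/4}\le\delta$,

$$\|T_s(u\diamond v)\|\le2\delta\|u\|\|v\|\qquad\text{for all }a\in\mathbb C^d,\ u\in\mathcal P(a,D),\ v\in\mathcal F.\tag{5}$$

Let $\Lambda_k(s)$ be the maximum obtained by restricting $u,v$ to polynomials of degree at most $k$. By density, $\Lambda_k(s)\uparrow\Lambda(s)$. For nonzero polynomials $p,q$ of degree at most $k$ and $x\in\mathbb C^d$, put

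$$u_{x,s}(z)=p(x+\sqrt{2s}\,z),\qquad v_{x,s}(z)=q(x+\sqrt{2s}\,z).$$

Then $T_s(u_{x,s}\diamond v_{x,s})(w)=h(x+\sqrt{s-1/2}\,w)$, where the polynomial

$$h(x)=\int(pq)(x+z/\sqrt2)\,\overline{g(z)}\,d\mu(z)$$

does not depend on $s$. Set

$$A(x,s)=\|T_s(u_{x,s}\diamond v_{x,s})\|^2,\qquad B_1(x,s)=\|u_{x,s}\|^2,\qquad B_2(x,s)=\|v_{x,s}\|^2 .$$

With $\Delta=\sum_j\partial_j\bar\partial_j$ acting on $x$, (A6) gives

$$\partial_sA=\Delta A,\qquad\partial_sB_i=2\Delta B_i.\tag{6}$$

The function $\Lambda_k(s)$ is the maximum of $A/(B_1B_2)$ at $x=0$ over the compact set $\|p\|=\|q\|=1$. It is therefore Lipschitz. Fix an interior point $s$ at which it is differentiable and positive, fix a maximizing pair $p,q$, and let $\phi=\ln A-\ln B_1-\ln B_2$.

We have $\phi(0,s')\le\ln\Lambda_k(s')$ for $s'$ near $s$, with equality at $s$. Hence $(\ln\Lambda_k)'(s)=\partial_s\phi(0,s)$. Translations preserve degrees, so $\phi(\cdot,s)$ has a maximum at $0$. At that point, $\Delta\phi\le0$ and $\partial\ln A=m_1+m_2$, where $m_i=\partial\ln B_i$. Using (6) and the identity $\Delta B/B=\Delta\ln B+|\partial\ln B|^2$, we obtain

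$$\begin{aligned}\partial_s\phi&=\Delta\phi-\Delta\ln B_1-\Delta\ln B_2+|m_1+m_2|^2-2|m_1|^2-2|m_2|^2\\&\le-\Delta\ln B_1-\Delta\ln B_2.\end{aligned}\tag{7}$$

Normalize $u=u_{0,s}$ and $v=v_{0,s}$ to have norm 1, and define $a$ by $\bar a_j=\langle\partial_ju,u\rangle$. By (A1) and (A3),

$$2s\,\Delta\ln B_1(0,s)=\sum_j\big(\|\partial_ju\|^2-|a_j|^2\big)=\sum_j\|(\partial_j-\bar a_j)u\|^2\ge D\,\|(I-P_{a,D})u\|^2.\tag{8}$$

In the same way, $\Delta\ln B_2\ge0$. At interior zeros where $\Lambda_k$ is differentiable, its derivative vanishes. Thus every $\Lambda_k$ is nonincreasing, and so is $\Lambda$. In particular, $\sqrt{\Lambda(s)}>4\delta$ for all $s$, and $\Lambda_k$ is positive throughout for large $k$.

Splitting $u$ with $P_{a,D}$ and applying (5) gives

$$\sqrt{\Lambda_k(s)}\le2\delta+\sqrt{\Lambda(s)}\,\|(I-P_{a,D})u\|.$$

Together with (7), (8), and $\Lambda_k(1/2)\le1$, this yields

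$$\ln\Lambda_k(1)\le-D\int_{1/2}^1\frac{\big(\sqrt{\Lambda_k(s)}-2\delta\big)_+^2}{\Lambda(s)}\,\frac{ds}{2s}.$$

As $k\to\infty$, the first fraction increases to a limit of at least $1/4$. Hence $\ln\Lambda(1)\le-(D/8)\ln2$, and $\sqrt{\Lambda(1)}\le2^{-D/16}\le\delta$. This is a contradiction. □

Proposition 3.1 leads to a structure theorem. For a complex subspace $L\subset\mathbb C^d$, let $\pi_L$ be the orthogonal projection onto $L$, and let $E_LF=F\circ\pi_L$.

**Theorem 3.1.** *Let $d,n$ be positive integers, $0<\varepsilon\le1/2$, and $F\in\mathcal F$ with $\|F\|=1$. There exist a subspace $L$, an integer $1\le D_1\le C\ln(n/\varepsilon)$, points $a_1,\dots,a_J\in L$, and functions $w_j=E_Lw_j\in\mathcal P(a_j,D_1)$ such that*

$$\Big\|F-\sum_{j=1}^Jw_j\Big\|^2\le2\tau_n(F)+\varepsilon,\qquad\max\Big\{J,\ \dim L,\ \sum_j\|w_j\|\Big\}\le(n/\varepsilon)^C.$$

**Proof.** Let $Z=\sum_{i\le n}\sigma_iu_i\otimes v_i$ be the truncated Schmidt decomposition of $UF$. Then $\|UF-Z\|^2=\tau_n(F)$ and $\sum_{i\le n}\sigma_i\le\sqrt n$. Put $\delta=(\varepsilon/100)^2/n$, take $D$ from Proposition 3.1, and let $D'=4D$. Call $g$ *flat* if $\|P_{a,D'}g\|\le\delta$ for all $a$.

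*Step 1: the centers.* Start from $u_i$. While the remainder $g$ is not flat, subtract from it a projection $P_{a,D'}g$ of norm greater than $\delta$. Each subtraction decreases the squared norm by that of the term removed. We end with $u_i=g+\sum_ls_l$, where $g$ is flat and $\|g\|\le1$. There are at most $\delta^{-2}$ terms, and $\sum_l\|s_l\|\le1/\delta$.

Proposition 3.1 gives $\|g\diamond v_i\|\le2\sqrt\delta$. By Lemma 3.1, each $s_l\diamond v_i$ is within $e^{-D}\|s_l\|$ of its projection onto some $\mathcal P(a,16D)$, and $e^{-D}/\delta\le\sqrt\delta$. Summing over $i$, we obtain at most $n/\delta^2$ functions $w_j'\in\mathcal P(a_j',16D)$ with

$$\Big\|U^*Z-\sum_jw_j'\Big\|\le3\sqrt{n\delta},\qquad\sum_j\|w_j'\|\le\sqrt n/\delta.\tag{9}$$

*Step 2: the subspace.* Let $\mathcal S(L)$ be the closed subspace of functions of degree at most $D'$ in the coordinates of $L^\perp$, and let $\Pi_L$ project onto it. This space increases with $L$, and it contains $\mathcal P(a,D')$ when $a\in L$.

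Start from $L=\{0\}$. If $(I-\Pi_L)u$ is not flat for one of the $2n$ vectors $u\in\{u_i,v_i\}$, adjoin to $L$ a point $a$ witnessing this. Then $\|(I-\Pi_L)u\|^2$ decreases by at least $\delta^2$. The process ends at a subspace $L_0$ with $\dim L_0\le2n/\delta^2$. Put

$$\tilde u_i=\Pi_{L_0}u_i,\qquad\tilde v_i=\Pi_{L_0}v_i,\qquad\tilde Z=\sum_i\sigma_i\tilde u_i\otimes\tilde v_i .$$

All the remainders are flat, so Proposition 3.1 gives

$$\|U^*(Z-\tilde Z)\|\le4\sqrt{n\delta}.\tag{10}$$

By (A1), the Hermitian form $e\mapsto\sum_i(\|\partial_e\tilde u_i\|^2+\|\partial_e\tilde v_i\|^2)$ on $L_0^\perp$ has trace at most $2nD'$. Let $\delta'=\varepsilon/(16nD')$. Obtain $L$ by adjoining to $L_0$ the eigenvectors whose eigenvalues exceed $\delta'$. Then $\dim L\le(n/\varepsilon)^C$, and

$$\|\partial_e\tilde u_i\|^2\le\delta',\qquad\|\partial_e\tilde v_i\|^2\le\delta'\qquad\text{for all unit vectors }e\perp L.\tag{11}$$

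*Step 3: the variables outside $L$.* Let $Q=I-E_L\otimes E_L$, so that $QU=U(I-E_L)$. Write $Q\tilde Z=\sum_{j=1}^{2D'}Z_j$, where $Z_j$ has total degree $j$ in the two sets of $L^\perp$-coordinates. Let $e$ run through an orthonormal basis of $L^\perp$. By (A1), the chain rule, and $\|U^*\|\le1$,

$$\begin{aligned}j\|U^*Z_j\|^2=\sum_e\|\partial_eU^*Z_j\|^2&\le\frac12\sum_e\|\partial_e^zZ_j+\partial_e^wZ_j\|^2\\&=\frac j2\|Z_j\|^2+\operatorname{Re}\sum_e\langle\partial_e^zZ_j,\partial_e^wZ_j\rangle.\end{aligned}$$

With superscripts denoting degrees in the coordinates of $L^\perp$, the last sum equals

$$\sum_{i,i'}\sigma_i\sigma_{i'}\sum_{l=1}^j\sum_e\big\langle\partial_e\tilde u_i^{(l)},\tilde u_{i'}^{(l-1)}\big\rangle\big\langle\tilde v_i^{(j-l)},\partial_e\tilde v_{i'}^{(j-l+1)}\big\rangle .$$

The bounds (11) also hold for each homogeneous part, by orthogonality. Furthermore, $\sum_e|\langle\partial_eu,u'\rangle|^2$ is the maximum of $|\langle\partial_eu,u'\rangle|^2$ over all unit $e\perp L$. By the Cauchy–Schwarz inequality, each inner sum over $e$ therefore has modulus at most $\delta'$. The whole expression has modulus at most $nj\delta'$.

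The functions $U^*Z_j$ are mutually orthogonal. Also, $\|Q\tilde Z\|\le\|QZ\|$, since $\Pi_{L_0}$ commutes with $E_L$. Thus

$$\|U^*Q\tilde Z\|^2\le\tfrac12\|QZ\|^2+2D'n\delta'.\tag{12}$$

Put $G=(I-E_L)F$ and $\tau'=\|Q(UF-Z)\|^2$. By (10),

$$2|\langle G,U^*Z\rangle|\le2\|G\|\|U^*Q\tilde Z\|+8\sqrt{n\delta}\le\tfrac12\|G\|^2+2\|U^*Q\tilde Z\|^2+8\sqrt{n\delta}.$$

Inserting this and (12) into $\tau'=\|G\|^2-2\operatorname{Re}\langle G,U^*Z\rangle+\|QZ\|^2$, we get

$$\|G\|^2\le2\tau'+16\sqrt{n\delta}+8D'n\delta'\le2\tau'+\tfrac23\varepsilon.\tag{13}$$

*Step 4: conclusion.* Let $w_j=E_Lw_j'$, $a_j=\pi_La_j'$, and $D_1=16D$. Put $\tau''=\tau_n(F)-\tau'$. Since $E_L(F-U^*Z)=U^*(I-Q)(UF-Z)$, its squared norm is at most $\tau''$. By (9),

$$\Big\|E_LF-\sum_jw_j\Big\|^2\le2\tau''+18n\delta\le2\tau''+\tfrac13\varepsilon.$$

Adding (13) proves the theorem. □

The first consequence is a converse to the Maurey–Jones–Barron theorem. It applies, with $\tau_n(f)=0$, to every $n$-unit model, however large its weights and however close its centers.

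**Theorem 3.2.** *Let $d,n$ be positive integers, $0<\varepsilon\le1/2$, $b$ as in (3), and $f\in\mathcal H_K$. There exists $h\in\mathcal H_K$ such that*

$$\|f-h\|_K^2\le2\tau_n(f)+\varepsilon\|f\|_K^2,\qquad\|h\|_M\le b^C\|f\|_K.$$

**Proof.** Assume that $\|f\|_K=1$ and apply Theorem 3.1. Enlarging $L$ if necessary, let $r=\dim L\ge1$. Denote by $\|\cdot\|_*$ the variation with respect to $\{e^{i\varphi}k_a\}$.

Let $p_j$ be homogeneous of degree $j\ge1$ on $L$. By (A2) and (A5), for the normalized measure $\nu$ on the sphere of radius $\sqrt j$ in $L$,

$$p_j=\frac{(r)_j}{j^j}\,e^{j/2}\int p_j(a)\,k_a\,d\nu(a).$$

The Cauchy–Schwarz inequality and (A5) give

$$\|p_j\|_*^2\le\frac{e^j(r)_j}{j^j}\|p_j\|^2\le3j\binom{r+j-1}{j}\|p_j\|^2.$$

Summing over degrees shows that $\|p\|_*^2\le3D_1\binom{r+D_1}{D_1}\|p\|^2$ for every polynomial $p$ of degree at most $D_1$ on $L$. The shifts $W_a$ preserve $\|\cdot\|_*$, so this bound holds for each $w_j$. By (4), $\|\sum_jw_j\|_*\le b^C$. Take for $h$ the real part of the corresponding function on $\mathbb R^d$. □

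The next lemma replaces complex centers with real ones (for the proof, see Appendix B).

**Lemma 3.2.** *Let $f\in\mathcal H_K$ satisfy $\|f\|_K=1$ and $\|f\|_{G_K}\le v$, and let $F\in\mathcal F$ correspond to $f$. Let $G=\sum_{j=1}^Jc_jk_{a_j}$ with $\sum_j|c_j|\le A$, where $A\ge1$, and let $0<\eta\le1/2$. Then an explicit $f'\in\operatorname{span}_NG_K$ satisfies*

$$\|f-f'\|_K\le\|F-G\|+4\eta,\qquad N\le CJ\big(\ln v+J^2\ln(A/\eta)\big).$$

We can now prove the main result.

**Theorem 3.3.** *Let $d,n$ be positive integers, $0<\varepsilon\le1/2$, $b$ as in (3), and $0\ne f\in\mathcal H_K$ with $\|f\|_{G_K}\le v\|f\|_K$ for some finite $v$. There exist $N\le b^C(1+\ln v)$ and $f_N\in\operatorname{span}_NG_K$ such that*

$$\|f-f_N\|_K^2\le2\tau_n(f)+\varepsilon\|f\|_K^2.$$

**Proof.** Assume that $\|f\|_K=1$, and let $\eta=\varepsilon/20$. Use the proof of Theorem 3.2 with $\eta^2$ in place of $\varepsilon$. By (4), it gives $H\in\mathcal F$ with $\|F-H\|\le\sqrt{2\tau_n(f)}+\eta$ and $\|H\|_*\le A=b^C$.

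By the Maurey–Jones–Barron theorem [5, Lemma 1], $H$ is within $2A/\sqrt J$ of a $J$-term sum $\sum_jc_jk_{a_j}$ with $\sum_j|c_j|\le A$. Take $J=\lceil4A^2/\eta^2\rceil$ and apply Lemma 3.2. The resulting error is at most $\sqrt{2\tau_n(f)}+6\eta$, whose square is at most $2\tau_n(f)+\varepsilon$. □

To apply this to learning, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator with kernel $K$ on $\mathcal L^2_{\rho_X}$. Let $\mathcal N(\gamma)=\sum_i\lambda_i/(\lambda_i+\gamma)$ be the effective dimension, and

$$\mathcal R_n=\inf_{f\in\operatorname{span}_nG_K}\mathcal E_{\rho,\gamma,K}(f)-\mathcal E_{\rho,\gamma,K}(f_\gamma).$$

**Corollary 3.1.** *Let $d,n$ be positive integers, $X\subset\mathbb R^d$ compact, $\rho$ a probability measure on $X\times[-s_Y,s_Y]$, $\gamma>0$, $f_\gamma\ne0$, and $0<\varepsilon\le1/2$. Put $T=2\tau_n(f_\gamma)+\varepsilon\|f_\gamma\|_K^2$. There exist*

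$$N\le b^C\Big(1+\ln\frac{s_Y}{\gamma\|f_\gamma\|_K}\Big),\qquad N_0\le C(1+\mathcal N(\gamma))$$

*such that*

(i) $\mathcal R_n\ge\gamma\,\tau_n(f_\gamma)$;

(ii) *some $f_N\in\operatorname{span}_NG_K$ satisfies* $\sup_x|f_N(x)-f_\gamma(x)|^2\le\|f_N-f_\gamma\|_K^2\le T$;

(iii) $\mathcal R_N\le(\lambda_1+\gamma)T$ *and* $\mathcal R_{N+N_0}\le2\gamma T$.

**Proof.** Parts (i), (ii), and the first bound in (iii) follow from (2), Proposition 2.1, and Theorem 3.3.

For the last bound we use Dolbeault et al. [10, Theorem 1]. It states that there is an absolute integer $c$ with the following property. On the unit ball of a separable reproducing kernel Hilbert space of finite trace, the optimal squared worst-case $\mathcal L^2$-error of linear recovery from $ck$ function values is at most $k^{-1}\sum_{i>k}\lambda_i$.

Take $k=\lceil2\mathcal N(\gamma)\rceil+1$. Then $\lambda_i\le\gamma$ for $i>k$, so $\sum_{i>k}\lambda_i\le2\gamma\mathcal N(\gamma)<k\gamma$. Hence there are $N_0\le ck$ points such that every $g\in\mathcal H_K$ vanishing at them satisfies $\|g\|^2_{\mathcal L^2_{\rho_X}}\le\gamma\|g\|_K^2$. Add to $f_N$ the kernel interpolant of $f_\gamma-f_N$ at these points. The new error vanishes there and has squared kernel norm at most $T$. Now apply (2). □

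The next proposition shows which features of these results are necessary (for the proof, see Appendix C).

**Proposition 3.2.**

(i) *The factor 2 in Theorem 3.3 cannot be replaced with a smaller number, for any choice of $C$.*

(ii) *Let $j\ge2$ and $q\ge1$ be integers, $d=qj^2$, and $n=4^{qj}$. There exists $f$ with $\|f\|_K=1$ and $\tau_n(f)=0$ such that $\|f-h\|_K^2\le1/2$ implies $\|h\|_M\ge j^{qj/2}/4$.*

(iii) *Even for $d=1$, $M$ cannot be replaced with $G_K$ in Theorem 3.2, and the dependence on $v$ cannot be removed from Theorem 3.3.*

For the parameters in (ii) and $\varepsilon=1/2$, we have $b\le j^{Cqj}$. So Theorem 3.2 is sharp for these parameters, up to the constant in the exponent. Taking $q=1$ shows that its bound cannot be made polynomial in $n$ uniformly in $d$.

## 4. Approximate minimization of the regularized empirical error

For a sample $(x_i,y_i)$, $i=1,\dots,m$, the minimum point of the regularized empirical error is

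$$f_\gamma=\sum_{i=1}^mc_iK_{x_i},\qquad(\gamma mI+\mathcal K[x])c=y,$$

where $\mathcal K[x]$ is the Gram matrix. The nonzero eigenvalues of $\Gamma_{f_\gamma}$ are those of the $m\times m$ matrix

$$\big(c_j\,e^{-|x_i-x_j|^2/4}\big)_{i,j=1}^m .$$

Thus one eigenvalue computation evaluates $\tau_n(f_\gamma)$ for all $n$.

To construct the approximating model, we use exact real arithmetic with elementary functions and uniform random numbers. We also allow two operations at a cost polynomial in the size of their input:

- diagonalizing a Hermitian matrix;
- sampling from a density on $\mathbb R$ given as a linear combination of functions $e^{-s^2+\alpha s}$, $\alpha\in\mathbb C$.

The next lemma finds one useful center (for the proof, see Appendix D).

**Lemma 4.1.** *Let $D_1\le C\ell$ and $r_1,1/\delta\le(n/\varepsilon)^C$. There is a randomized procedure with the following property. Let its input $F$ be a linear combination of $m$ functions $k_a$, with $\|F\|=1$. Suppose that $|\langle F,W_ap\rangle|\ge\delta$ for some $a$ and some polynomial $p$ of norm 1 and degree at most $D_1$ that depends on at most $r_1$ linear forms. Then, with probability at least $b^{-C'}$, the output $\hat a$ satisfies $|\langle F,k_{\hat a}\rangle|\ge b^{-C'}$. The cost is polynomial in $m$, $d$, and $\ell$.*

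**Theorem 4.1.** *Let $d,m,n$ be positive integers, $0<\varepsilon\le1/2$, $b$ as in (3), $f=\sum_{i=1}^mc_iK_{x_i}\ne0$, and $v=\|c\|_1/\|f\|_K$. In the model above, a randomized algorithm returns $f_N\in\operatorname{span}_NG_K$, with $N\le b^C(1+\ln v)$, such that, with probability at least $2/3$,*

$$\|f-f_N\|_K^2\le\min\{e_n(f)^2,\ 2\tau_n(f)\}+\varepsilon\|f\|_K^2 .$$

*Its cost is polynomial in $m$, $d$, $b$, and $1+\ln v$.*

**Proof.** Assume that $\|f\|_K=1$. Put $\eta=\varepsilon/20$ and $e_*=\min\{e_n(f),\sqrt{2\tau_n(f)}\}\le1$.

Apply Theorem 3.1 with accuracy $\eta^2$ either to $F$ or, after scaling, to an $n$-unit approximant with error at most $e_n(f)+\eta$. The latter has $\tau_n=0$, and it can be chosen as an orthogonal projection of $F$, hence of norm at most 1. In either case we obtain $H=\sum_jw_j$ as in that theorem, with

$$\|F-H\|\le e_*+2\eta,\qquad\sum_j\|w_j\|\le A=(n/\varepsilon)^C .$$

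The algorithm does not need to know $H$. Put $\delta=\eta^2/A$ and $\theta=\delta b^{-C'}$, with $C'$ from Lemma 4.1.

Maintain a list $a_1,\dots,a_J$, initially empty, with repetitions allowed. Let $G=\sum_j\beta_jk_{a_j}$ minimize

$$\|F-G\|^2+\sum_j|\beta_j|^2,\tag{14}$$

and let $R=F-G$. In each round, run the procedure of Lemma 4.1 on $R/\|R\|$ independently $\lceil b^{C'}\ln(9/\theta^2)\rceil$ times. If some output satisfies $|\langle R,k_{\hat a}\rangle|\ge\theta$, append it to the list. Otherwise, or if $R=0$, stop.

The value of (14) starts at 1, and each new point decreases it by at least $\theta^2/2$. Hence $J\le2/\theta^2$, $\|R\|\le1$, and $\sum_j|\beta_j|\le\sqrt J$.

The normal equations give $\langle R,G\rangle=\sum_j|\beta_j|^2\ge0$. Therefore

$$\|R\|^2\le\operatorname{Re}\langle R,F\rangle\le\|R\|\,\|F-H\|+|\langle R,H\rangle|.$$

If $\|R\|>\|F-H\|+\eta$, then $|\langle R,H\rangle|>\eta^2$. In that case $|\langle R,w_j\rangle|\ge\delta\|w_j\|$ for some nonzero $w_j$. Lemma 4.1 then applies and $\|R\|\ge\delta$, so the round stops with probability at most $\theta^2/9$.

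There are at most $3/\theta^2$ rounds. Thus, with probability at least $2/3$, the final residual satisfies $\|R\|\le e_*+3\eta$. Lemma 3.2 converts $G$ into a real model with error at most $e_*+7\eta$, and $(e_*+7\eta)^2\le e_*^2+\varepsilon$. □

For $f=f_\gamma$, identity (2) bounds the excess regularized empirical error of $f_N$ by $\lambda_1+\gamma$ times the estimate of Theorem 4.1. Table 1 compares the guarantees in the kernel norm.

**Table 1.** Approximation of an $m$-term solution with $\|f\|_K=1$ and $\|c\|_1=v$.

| Method | Squared error | Number of units |
|---|---|---|
| Representer Theorem | $0$ | $m$ |
| Maurey–Jones–Barron theorem, as used in [16] | $\varepsilon$ | $\lceil v^2/\varepsilon\rceil$ |
| Theorem 4.1, for any chosen $n$ | $\min\{e_n^2,2\tau_n\}+\varepsilon$ | $(n/\varepsilon)^{C\ln(n/\varepsilon)}(1+\ln v)$ |

## 5. Discussion

For the Gaussian kernel, the regularized solutions that admit small models in the kernel norm can be recognized from the spectrum of one integral operator. A large spectral tail rules out every $n$-unit model. A small tail guarantees a model whose size is quasi-polynomial in $n/\varepsilon$, logarithmic in the variation ratio, and independent of the dimension. Up to these factors, this addresses both limitations noted by Kůrková and Sanguineti [16].

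Several restrictions remain. The error has an additive term, and the centers may lie outside $X$. For the regularized functional itself, our upper bound either loses the factor $(\lambda_1+\gamma)/\gamma$ or uses $N_0$ additional units. The conversion to real centers uses close centers and large weights, and we make no claim about numerical stability.

Proposition 3.2(ii) concerns the variation, and it does not show that the number of units must be superpolynomial. Whether Theorem 3.3 holds with a polynomial in $n/\varepsilon$ in place of $b^C$ remains open.

## Appendix A. The Fock space

We refer to Folland [13] and Janson et al. [15] for the following facts, and to Steinwart et al. [20] for the identification with the Gaussian kernel space. Inner products are linear in the first argument, and $F_i$ is the homogeneous part of $F$ of degree $i$.

**(A1)** The monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Hence $\sum_j\|\partial_jF\|^2=\sum_ii\|F_i\|^2$, and the same holds for derivatives and degrees in any subset of the coordinates. Also, $\|F(\sqrt s\,\cdot)\|^2=\sum_is^i\|F_i\|^2$.

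**(A2)** $\langle F,k_a\rangle=F(a)e^{-|a|^2/2}$ and $|\langle k_a,k_{a'}\rangle|=e^{-|a-a'|^2/2}$.

**(A3)** The shifts $W_aF(z)=F(z-a)k_a(z)$ are unitary and map $\mathcal P(0,D)$ onto $\mathcal P(a,D)$. They satisfy $(\partial_j-\bar a_j)W_a=W_a\partial_j$, and $W_aW_{a'}=W_{a+a'}$ up to a factor of modulus 1.

**(A4)** Composition with a linear contraction of $\mathbb C^d$ does not increase the norm. Unitary changes of coordinates preserve it, and $E_L$ is an orthogonal projection.

**(A5)** Let $\nu$ be the normalized measure on the sphere of radius $R$ in $\mathbb C^r$, and $(r)_i=r(r+1)\cdots(r+i-1)$. For $F,G$ in the Fock space of $\mathbb C^r$,

$$\int F\bar G\,d\nu=\sum_i\frac{R^{2i}}{(r)_i}\langle F_i,G_i\rangle.$$

**(A6)** If $\psi$ is smooth and grows at most exponentially together with its derivatives, then $\Psi(x,t)=\int\psi(x+\sqrt t\,z)\,d\mu(z)$ satisfies $\partial_t\Psi=\Delta\Psi$, where $\Delta=\sum_j\partial_j\bar\partial_j$.

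## Appendix B. Proof of Lemma 3.2

We first discard high frequencies. By (A2), $|\langle F,k_a\rangle|\le v\,e^{-|\operatorname{Im}a|^2/2}$. Put

$$R_0=\sqrt{2\ln(vA/\eta^2)},\qquad R_1=\sqrt{2\ln(A^2/\eta^2)}.$$

One of the $J+1$ intervals $(R_0+iR_1,R_0+(i+1)R_1]$, $0\le i\le J$, contains none of the numbers $|\operatorname{Im}a_j|$. Split $G=G_-+G_+$ into the terms below and above this gap. Then $|\langle F,G_+\rangle|\le\eta^2$ and $|\langle G_-,G_+\rangle|\le\eta^2$. Hence $\|F-G_-\|^2\le\|F-G\|^2+4\eta^2$. Every center $x+i\omega$ of $G_-$ has $|\omega|\le R=R_0+JR_1$.

Up to a phase, $k_{x+i\omega}=W_xk_{i\omega}$, and $k_{i\omega}=e^{-|\omega|^2/2}e^{-it}$ with $t=\omega\cdot z$. Truncate the exponential series at degree $q=\lceil2R^2+2\log_2(A/\eta)\rceil$. The squared error is

$$e^{-|\omega|^2}\sum_{j>q}\frac{|\omega|^{2j}}{j!}\le2^{-q}e^{R^2}\le(\eta/A)^2.$$

Next replace each $t^j$ with $((e^{ht}-1)/h)^j$, where $0<h\le1$. The Taylor coefficients of the difference are nonnegative and at most $h$ times those of $e^{jt}$. Its norm is therefore at most $he^{j^2R^2/2}$. With $h=\eta e^{-q^2R^2/2}/(3A)$, the additional error for each $k_{x+i\omega}$ is at most $\eta/A$.

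After applying $W_x$, we have a linear combination of $k_{x+lh\omega}$, $0\le l\le q$, all with real centers. Sum these approximations with the coefficients $c_j$, and take real parts of the resulting coefficients. The error is at most $\|F-G\|+4\eta$, and there are at most $J(q+1)$ units. □

## Appendix C. Proof of Proposition 3.2

(i) Let $d\ge2$ and $F_0=(z_1^2+\cdots+z_d^2)/\sqrt{2d}$. Then

$$UF_0=\tfrac12F_0(z)+\tfrac12F_0(w)+\frac{z\cdot w}{\sqrt{2d}},$$

so $\tau_2(F_0)=1/2$. In the Fock representation, an $N$-unit model is fixed by $E_L$, where $L$ is the span of its centers. Since $\|E_LF_0\|^2\le N/d$, we have $e_N(F_0)^2\ge1-N/d$.

Now let $F_h$ be the normalization of $\sum_j(\cosh hz_j-1)$. Its summands are orthogonal, so $\|F_h-F_0\|\to0$ as $h\to0$, uniformly in $d$. For fixed $h$, its $G_K$-variation is $O(\sqrt d)$. With $n=2$ and fixed $\varepsilon$, Theorem 3.3 therefore allows only $N=O(\ln d)$ units. Both $e_N$ and $\sqrt{\tau_2}$ are 1-Lipschitz. Letting $d\to\infty$, then $h\to0$, and then $\varepsilon\to0$ shows that the factor must be at least 2.

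(ii) Arrange the variables in $q$ matrices $Z_1,\dots,Z_q$ of size $j\times j$, and let

$$F=(j!)^{-q/2}\prod_{i=1}^q\det Z_i .$$

Then $\|F\|=1$. Expanding the determinant of a sum into products of minors shows that $UF$ has rank at most $\binom{2j}{j}^q\le n$.

In terms of singular values, $|\det Z|^2e^{-|Z|^2}=\prod_ls_l^2e^{-s_l^2}\le e^{-j}$. Hence $|\langle F,k_a\rangle|^2\le(j!e^j)^{-q}\le j^{-qj}$ for every $a$. If $\|f-h\|_K^2\le1/2$, then $1/4\le\langle f,h\rangle_K\le j^{-qj/2}\|h\|_M$.

(iii) Let $\omega>0$ and $f(x)=e^{-\omega^2/2}\cos(\omega x)e^{-x^2/2}$, which corresponds to $(k_{i\omega}+k_{-i\omega})/2$. Then $\tau_2(f)=0$ and $\|f\|_K^2\ge1/2$, while $|\langle f,K_x\rangle_K|\le e^{-\omega^2/2}$. Letting $\omega\to\infty$ proves the first assertion.

For the second, fix real points $x_1,\dots,x_N$ and let $a=\pm i\omega$. The function

$$G=W_a\prod_{l=1}^N\Big(1+\frac{z}{a-x_l}\Big)$$

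vanishes at every $x_l$. It satisfies $\langle G,k_a\rangle=1$ and $\|G\|^2\le\sum_jj!\binom Nj^2\omega^{-2j}\le e^{N^2/\omega^2}$. Thus the projection of $k_a$ onto the span of the $k_{x_l}$ has norm at most $N/\omega$, and $e_N(f)^2\ge1/2-N^2/\omega^2$. Since $f$ is a limit of finite expansions, no bound on $N$ independent of $v$ can hold. □

## Appendix D. Proof of Lemma 4.1

We may assume that $D_1\ge1$. Put $\beta=\delta^22^{-D_1}$ and $\ell_1=\ln(1/\beta)$, so that $\ell_1\le C\ell$.

*Step 1: locating the center roughly.* Draw $t$ uniformly from $(0,1)$, $\zeta$ from $|F|^2d\mu$, and $z'$ from $\mu$, independently. Put

$$x=t\zeta+\sqrt{t(1-t)}\,z',\qquad\Phi_t(x)=\int|F(x+\sqrt{1-t}\,z)|^2\,d\mu(z),\qquad a'=\bar\partial\ln\Phi_t(x).$$

Given $t$, the law of $x$ is $\Phi_t\,d\mu_t$, where $\mu_t$ is the law of $\sqrt t\,z'$. Moreover, $a'=(\mathbb E[\zeta\mid x,t]-x)/(1-t)$. We claim that

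$$\Pr\{|a'-a|^2\le16\ell_1\}\ge\beta^2/8.\tag{D1}$$

Applying $W_a$ to $F$ shifts the laws of $\zeta$, $x$, and $a'$ by $a$, $ta$, and $a$, respectively. So it suffices to prove (D1) for $a=0$.

By (A1), $\|p^2\|\le2^{D_1}\|p\diamond p\|\le2^{D_1}$. Hölder's inequality gives

$$\delta\le\Big(\int|F|\,d\mu\Big)^{1/2}\|F\|^{1/2}\|p^2\|^{1/2},$$

so $\int|F|\,d\mu\ge\beta$. Consequently, $I(t)=\int\sqrt{\Phi_t}\,d\mu_t$ satisfies $I(0)=1$ and $I(t)\ge\beta$.

Since $F$ is a finite exponential sum, $\Phi_t$, its reciprocal, and their derivatives grow at most exponentially in $x$, locally uniformly for $t<1$. By (A6), $\partial_t\Phi_t=-\Delta\Phi_t$, and

$$I'(t)=\int(\partial_t+\Delta)\sqrt{\Phi_t}\,d\mu_t=-\frac14\int|a'|^2\sqrt{\Phi_t}\,d\mu_t .$$

As $\int_0^1(-I'/I)\,dt\le\ell_1$, we have $-I'/I\le2\ell_1$ on a set of measure at least $1/2$. For such $t$, Markov's inequality shows that the integral of $\sqrt{\Phi_t}$ over $\{|a'|^2\le16\ell_1\}$ is at least $\beta/2$. By the Cauchy–Schwarz inequality, the integral of $\Phi_t$ over this set is at least $\beta^2/4$. This proves (D1).

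*Step 2: truncating the degree.* Suppose that the event in (D1) occurs. Put $G=W_{-a'}F$, $\alpha=a-a'$, and $w=W_\alpha p$. Then $|\langle G,w\rangle|\ge\delta$, and $w=E_{L_1}w$ for a subspace $L_1$ of dimension at most $r_1+1$. Completing the square and using (A1) and (A2), we get

$$\sum_i2^i\|w_i\|^2=e^{|\alpha|^2}\int|p(\sqrt2z+\alpha)|^2\,d\mu(z)\le e^{2|\alpha|^2}\|p(\sqrt3\,\cdot)\|^2\le e^{32\ell_1}3^{D_1}.$$

Choose an integer $D_2\le C\ell$ with $2^{-D_2}e^{32\ell_1}3^{D_1}\le\delta^2/4$, and let $g=P_{0,D_2}G$. Then $|\langle g,w\rangle|\ge\delta/2$, and so $\|E_{L_1}g\|\ge\delta/2$.

*Step 3: selecting directions.* The Hermitian form $e\mapsto\|\partial_eg\|^2$ has trace at most $D_2$. Put $\vartheta=\delta^2/(16(r_1+1)^2D_2)$. Let $L$ be spanned by the first $r=\min\{d,\lceil D_2/\vartheta\rceil\}$ eigenvectors, in decreasing order of eigenvalues. Then $\|\partial_eg\|^2\le\vartheta|e|^2$ for $e\perp L$.

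Let $(e_i)$ be an orthonormal basis of $L_1$. For $z=\sum_iz_ie_i$,

$$g(z)-g(\pi_Lz)=\sum_iz_i\int_0^1\big(\partial_{\pi_{L^\perp}e_i}\,g\big)(\pi_Lz+s\pi_{L^\perp}z)\,ds.$$

Multiplication by $z_i$ has norm at most $\sqrt{D_2}$ on polynomials of degree less than $D_2$. By (A4),

$$\|E_{L_1}(g-E_Lg)\|\le(r_1+1)\sqrt{D_2\vartheta}=\delta/4 .$$

Hence $\|E_Lg\|\ge\delta/4$.

*Step 4: the output.* Draw $a''$ uniformly from the sphere of radius $\sqrt{D_2}$ in $L$, and return $\hat a=a'+a''$. By (A2), (A3), and (A5),

$$\mathbb E\,|\langle F,k_{\hat a}\rangle|^2=e^{-D_2}\sum_i\frac{D_2^i}{(r)_i}\|E_LG_i\|^2\ge\frac{\delta^2}{16}\big(e(1+r/D_2)\big)^{-D_2}=:2\xi .$$

The random variable is at most 1, so it is at least $\xi$ with probability at least $\xi$. By (4), $\xi\beta^2/8\ge b^{-C'}$. Together with (D1), this gives the stated bounds.

It remains to check the cost. The density of $\zeta$ is a sum of $m^2$ products of functions $e^{-s^2+\alpha s}$ of the $2d$ real coordinates. Its marginal and conditional densities have the same form, so the coordinates can be drawn successively. The function $\Phi_t$ and the form in Step 3 are explicit sums of $m^2$ terms, involving exponentials and their Taylor polynomials of degree less than $D_2$. The total cost is polynomial in $m$, $d$, and $\ell$. □
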